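# The Price of Unknown Attack Timing in Attack-Recovery for Constrained Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intermittent actuator attacks are often described by the longest attack duration $T$ and the shortest rest $R$ between attacks. This paper determines what it costs not to know these numbers. We consider linear plants that start at rest, have symmetric convex constraints, receive an additive attack signal, and are measured exactly with a delay. The cost of a controller is the factor by which the safe set and the secure input set must be dilated. We compare one controller with the best controller for the true $(T,R)$, in the worst case over such plants of all dimensions. If only $\kappa=R/T$ is known, the optimal ratio is exactly $1+\kappa$, and designing for a permanent attack is optimal. If one of $T,R$ is known, it is exactly $e$. If both are only known to lie in $[1,\Lambda]$, it is $2\ln\ln\Lambda+O(\ln\ln\ln\Lambda)$. The lower bounds hold for controllers with unlimited memory, on stable plants with one vulnerable input and no disturbance.

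## I. Introduction

### A. Motivation

Garg, Sanfelice and Cardenas [1] use control barrier functions [2] to detect actuator attacks and recover from them. Their attacker strikes at unknown times, subject to a known maximum duration $\overline T$ and a known minimum rest $T_{na}$. Their switching law holds the recovery mode for $\overline T$ time units, and their hybrid law uses neither number. Both laws rely on [1, Assumption 4], which asks the secure inputs to withstand an attack that never ends.

This leaves two ways to improve on [1]. A controller could exploit the rests between attacks, and it could do so without being told $\overline T$ or $T_{na}$. The second matters because the adversary chooses these numbers. We ask how well both goals can be met together.

Invariant sets under known dwell-time constraints are studied in [3], and disturbance sizes that rule out safety are given in [4]. Timing bounds are standard for denial-of-service attacks [5], and [6] estimates them online. The value of disturbance preview for safety is quantified in [7], and [8] minimizes a competitive ratio for quadratic costs against a noncausal controller. To our knowledge, the loss of safety margin caused by unknown attack timing has not been determined.

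Several of our tools come from earlier work. Splitting a reconstructed disturbance among closed-loop maps appears in [9]. Discarding hypotheses that contradict the data is the principle of [10], and [11] combines it with online algorithms. The randomized doubling rule with ratio $e$, and its optimality for online bidding, are known [12]. The multiplicative rule in Theorem 2 is adapted from online fractional covering [13], [14], where random elimination of sets is a standard lower-bound device.

### B. Contributions

For the linear plants of Section II, we prove the following.

1. If $\overline T,T_{na}\in[1,\Lambda]$, one controller is within a factor $2\ln\ln\Lambda+O(\ln\ln\ln\Lambda)$ of the best controller for each timing. On the same range, the condition of [1] can be conservative by a factor $1+\Lambda$.
2. This bound is optimal, including the constant 2. The proof uses pulse trains that are consistent with many time scales at once, and a construction that turns them into finite-dimensional plants.
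3. If either number is known and the other is arbitrary, the optimal factor is $e$.
4. If only $\kappa=T_{na}/\overline T$ is known, it is $1+\kappa$. In this case no controller improves on the worst-case ratio of the best permanent-attack design.

The lower bounds also hold when the controller commands the vulnerable input between attacks, as in [1]. The upper bounds are not claimed for that model or for nonlinear plants.

### C. Organization and Notation

Section II states the problem. Section III shows how to detect that a timing is false. Section IV constructs the controllers, Section V proves the lower bounds, and Section VI compares with [1].

*Notation:* We write $T=\overline T$, $R=T_{na}$ and $[k]=\{1,\dots,k\}$. The indicator of a set $P$ is $1_P$, and its Lebesgue measure is $|P|$. The cardinality of $E$ is $\#E$. The norm with unit ball $K$ is $\|\cdot\|_K$. For a vector $y$, let $y(S)=\sum_{i\in S}y_i$. Signals that agree almost everywhere are identified.

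## II. Problem Formulation

### A. System Model

A *plant* is a system
$$\dot x=Ax+B_su_s+w,\qquad w=B_vu_v+d,\qquad x(0)=0, \tag{1}$$
together with a safe set $K$, a secure input set $\mathcal U_s$, a vulnerable input set $\mathcal U_v$, a disturbance set $D$, and a measurement delay $\tau>0$.

**Assumption 1.** The sets $K,\mathcal U_s,\mathcal U_v,D$ are nonempty, compact, convex and symmetric about the origin. The first two have nonempty interior, and $B_v\mathcal U_v\ne\{0\}$.

All plants below satisfy Assumption 1. A plant is *simple* if $A$ is diagonal and Hurwitz, $K$ is a polytope, $\mathcal U_s$ is a box, $\mathcal U_v=[-1,1]$ and $D=\{0\}$.

### B. Attacker Model

A *timing* is a pair $\theta=(T,R)$ of positive numbers. A *$\theta$-schedule* is a union of intervals $[t_1,t_2)\subset\mathbb R$ of length at most $T$, separated by gaps of length at least $R$. The attacker chooses a schedule and any values $u_v(t)\in\mathcal U_v$ on it. Off the schedule, $u_v=0$. Thus $u_v$ is an injected signal, or the deviation of a hijacked actuator from a constant nominal value. The disturbance $d(t)\in D$ acts at all times and can mask the attack.

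Let $\mathcal W_\infty$ be the set of measurable signals $w:\mathbb R_+\to B_v\mathcal U_v+D$. Let $\mathcal W_\theta$ consist of those that lie in $D$ off some $\theta$-schedule. Write $\theta\preceq\theta'$ if $T\le T'$ and $R\ge R'$. This implies $\mathcal W_\theta\subset\mathcal W_{\theta'}$.

Given the past secure input, the state history determines the history of $w$, and conversely. We therefore define a *controller* as any map $\pi$ from $\mathcal W_\infty$ to locally bounded measurable inputs $u_s$ such that, for all $t\ge0$,
$$w=w'\text{ on }[0,t]\ \Longrightarrow\ \pi(w)=\pi(w')\text{ on }[0,t+\tau]. \tag{2}$$
For a timing $\theta$, or for $\theta=\infty$, define
$$J(\pi,w)=\operatorname*{ess\,sup}_{t\ge0}\max\{\|x(t)\|_K,\|u_s(t)\|_{\mathcal U_s}\},$$
$$J_\theta(\pi)=\sup_{w\in\mathcal W_\theta}J(\pi,w),\qquad \gamma(\theta)=\inf_\pi J_\theta(\pi).$$
The controller is safe against $\theta$ exactly when $J_\theta(\pi)\le1$. We have $\gamma(\theta)>0$, because the input on $[0,\tau]$ cannot depend on the attack.

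**Problem 1.** Given a set $\Theta$ of timings, find its *price* $\rho(\Theta)$. This is the infimum of the numbers $\rho$ such that every plant has a controller $\pi$ with
$$J_\theta(\pi)\le\rho\,\gamma(\theta)\qquad\text{for all }\theta\in\Theta.$$

### C. Mathematical Preliminaries

We use superposition repeatedly. For finite sums,
$$w=\sum_ja_jw_j,\quad \pi(w)=\sum_ja_j\pi_j(w_j)\ \Longrightarrow\ J(\pi,w)\le\sum_j|a_j|J(\pi_j,w_j). \tag{3}$$
In particular, replacing $\pi(w)$ by $\frac12(\pi(w)-\pi(-w))$ increases no $J_\theta$. We may therefore choose controllers with $\pi(0)=0$.

## III. Detection of False Timings

Fix $R>0$ and $w\in\mathcal W_\infty$. Let $F=\{t\ge0:w(t)\notin D\}$ be the set of times at which an attack is evident. Define
$$Z=\{s\ge0:|F\cap[s-R,s]|=0\},\qquad \chi(t)=t-\max(Z\cap[0,t]).$$
The set $Z$ is closed and contains $0$. The clock $\chi(t)$ depends only on $w$ on $[0,t]$.

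**Lemma 1.** *For $b\ge0$ and $T>0$, the set $F\cap\{b\le\chi<b+T\}$ lies in a $(T,R)$-schedule, up to a null set. Moreover, $w\in\mathcal W_{(T,R)}$ if and only if $\chi<T$ almost everywhere on $F$.*

*Proof.* No point of $Z$ is a density point of $F$, so $F\cap Z$ is null. On a component $(\alpha,\beta)$ of $\mathbb R_+\setminus Z$ we have $\chi(t)=t-\alpha$. If $\beta<\infty$, then $F\cap[\beta-R,\beta]$ is null. Hence the nonempty intervals
$$[\alpha+b,\ \min\{\alpha+b+T,\beta-R\})$$
form the required schedule. Taking $b=0$ proves the "if" part. Conversely, if $[t_1,t_2)$ is an interval of a schedule for $w$, then $\max\{t_1,0\}\in Z$. So $\chi<T$ on $[t_1,t_2)\cap\mathbb R_+$. ∎

Define the time at which $\theta$ is refuted by
$$\sigma_\theta=\sup\{t\ge0:w1_{[0,t)}\in\mathcal W_\theta\}.$$
By Lemma 1, $w1_{[0,t)}\in\mathcal W_\theta$ exactly when $\chi<T$ almost everywhere on $F\cap[0,t)$. Therefore
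$$w1_{[0,\sigma_\theta)}\in\mathcal W_\theta, \tag{4}$$
and $\min\{\sigma_\theta,t\}$ depends only on $w$ on $[0,t]$.

The next result compares the costs of different timings.

**Lemma 2.** *Every plant satisfies*
$$\gamma(2T,R)\le2\gamma(T,R),\qquad \gamma(T,R)\le\gamma(\infty)\le(1+R/T)\,\gamma(T,R).$$

*Proof.* Put $w_1=w1_{\{\chi<T\}}$ and $w_2=w-w_1$. Both depend causally on $w$. If $w\in\mathcal W_{(2T,R)}$, then Lemma 1 with $b=0$ and $b=T$ puts both in $\mathcal W_{(T,R)}$. Applying (3) to $\pi(w_1)+\pi(w_2)$ proves the first inequality.

The second follows from $\mathcal W_\theta\subset\mathcal W_\infty$. For the third, take an integer $p\ge1$, and let $h=T/p$ and $r=\lceil R/h\rceil$. The schedules
$$\mathcal T_j=jh+[0,T)+(p+r)h\mathbb Z,\qquad 0\le j<p+r,$$
cover each time exactly $p$ times. By (3), the controller $w\mapsto p^{-1}\sum_j\pi(w1_{\mathcal T_j})$ has cost at most $(1+r/p)J_{(T,R)}(\pi)$ on $\mathcal W_\infty$. Let $p\to\infty$. ∎

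Thus $\gamma$ is finite for all timings or for none. Only the first case matters for Problem 1.

## IV. Attack Recovery with Unknown Timing

### A. Combining Recovery Controllers

We first reduce to finitely many timings.

**Lemma 3.** *The price of $\Theta$ is the supremum of the prices of its finite subsets.*

*Proof.* The price is monotone in $\Theta$. Conversely, fix a plant and a number $\rho$ above the supremum, and put $C=\rho\gamma(\infty)$. Saturating a controller radially at $\|u_s\|_{\mathcal U_s}=C$ does not change its response when $J(\pi,w)\le C$.

Consider all maps from $\mathcal W_\infty$ into the corresponding ball of $L^\infty$, with pointwise weak-* convergence. This space is compact by the Banach–Alaoglu and Tychonoff theorems. Condition (2) is closed. So is each condition $J_\theta(\pi)\le\rho\gamma(\theta)$, since balls of $L^\infty$ are weak-* closed and $x(t)$ is a weak-* continuous function of $u_s$. Any finitely many of these conditions can be met together, so all can. ∎

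Let $\theta_i$, $i\in I$, be finitely many timings with costs $c_i\ge\gamma(\theta_i)$. A *purchase rule* reads, one at a time, nonempty sets $I_1\supsetneq I_2\supsetneq\cdots$ that are upward closed in $I$ under $\preceq$. Starting from $y^0=0$, it answers $I_l$ with a vector $y^l\ge y^{l-1}$ such that $y^l(I_l)\ge1$. It has *ratio* $r$ if always
$$\sum_ic_iy^l_i\le r\min_{i\in I_l}c_i.$$

**Lemma 4.** *If a purchase rule has ratio $r$, then for every $r'>r$ some controller satisfies $J_{\theta_i}(\pi)\le r'c_i$ for all $i$.*

*Proof.* Choose $\pi_i$ with $\pi_i(0)=0$ and $J_{\theta_i}(\pi_i)\le(r'/r)c_i$. Given $w$, write $\sigma_i=\sigma_{\theta_i}$. The set $\{i:\sigma_i>t\}$ is upward closed and decreases with $t$. Let its nonempty values be $I_1,\dots,I_p$, taken on intervals $[s_l,s_{l+1})$ with $s_1=0$. Put $\hat w=w/y^l(I_l)$ on $[s_l,s_{l+1})$, and define
$$w_{il}=\hat w\,1_{[s_l,\sigma_i)},\qquad \pi(w)=\sum_{l=1}^p\sum_{i\in I}(y_i^l-y_i^{l-1})\,\pi_i(w_{il}). \tag{5}$$
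Each $w_{il}$ is $w1_{[0,\sigma_i)}$ multiplied by a function with values in $[0,1]$. Hence $w_{il}\in\mathcal W_{\theta_i}$ by (4).

We check (2). The restriction of $w$ to $[0,t]$ determines the terms with $s_l<t$, their weights, and their inputs on $[0,t]$. A term with $s_l\ge t$ has zero input on $[0,t]$, so it has zero output on $[0,t+\tau]$.

If $w\in\mathcal W_{\theta_j}$, then $\sigma_j=\infty$ and $j\in I_p$. On each $[s_l,s_{l+1})$, the weights of the terms that receive $\hat w$ sum to $y^l(I_l)$. Thus $\sum_{l,i}(y_i^l-y_i^{l-1})w_{il}=w$, and (3) gives
$$J(\pi,w)\le(r'/r)\sum_ic_iy_i^p\le r'c_j.\qquad∎$$

A copy of $\pi_i$ in (5) receives no further attack once $\theta_i$ is refuted. It must still contain the effects of what it has already received, so its cost remains in the sum.

### B. Recovery with One Unknown Parameter

**Theorem 1.** *Let $\Theta$ be a set of timings.*

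1. *If $R/T\le\kappa$ on $\Theta$, then $\rho(\Theta)\le1+\kappa$.*
2. *If $T$ or $R$ is constant on $\Theta$, then $\rho(\Theta)\le e$.*

*Proof.* For 1), take $\pi$ with $J_\infty(\pi)$ arbitrarily close to $\gamma(\infty)$ and apply Lemma 2.

For 2), Lemma 3 lets us assume that $\Theta$ is a finite chain $\theta_1\preceq\dots\preceq\theta_m$. Put $c_i=\gamma(\theta_i)$, which is nondecreasing in $i$. We use the bidding rule of [12]. Let $\omega$ be uniform on $[0,1)$ and let $\mu_l=\min_{i\in I_l}c_i$. Let $b_l$ be the least number $e^{j+\omega}\ge\mu_l$ with $j\in\mathbb Z$, and let $i_l$ be the largest index with $c_{i_l}\le b_l$. Then $i_l\in I_l$, so
$$y^l_i=\Pr\big(i\in\{i_1,\dots,i_l\}\big)$$
defines a deterministic purchase rule. Distinct indices arise from distinct bids, and $\ln(b_l/\mu_l)$ is uniform on $[0,1)$. Hence
$$\sum_ic_iy_i^l\le\frac e{e-1}\,\mathbb E\,b_l=e\mu_l.$$
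Lemma 4 completes the proof. ∎

### C. Recovery with Two Unknown Parameters

When both parameters are unknown, the timings no longer form a chain. We round $T$, and at each step buy only timings whose cost is near the least cost not yet refuted.

**Theorem 2.** *Let $\Lambda\ge1$, $0<\varepsilon<1$ and*
$$N=\big(1+\lceil\log_2\Lambda\rceil\big)\Big(1+\Big\lfloor\frac{\ln(1/\varepsilon)}{\ln(1+\varepsilon)}\Big\rfloor\Big).$$
*Then*
$$\rho([1,\Lambda]^2)\le\frac{2(1+\varepsilon)^2}{1-\varepsilon}\ln\Big(1+\frac N\varepsilon\Big). \tag{6}$$
*In particular, $\rho([1,\Lambda]^2)\le2\ln\ln\Lambda+O(\ln\ln\ln\Lambda)$ as $\Lambda\to\infty$.*

*Proof.* By Lemma 3, it suffices to treat a plant and a finite $\Theta\subset[1,\Lambda]^2$. For $\theta=(T,R)\in\Theta$, round $T$ up to a power $\hat T$ of two. Round $\gamma(\hat T,R)$ up to an integer power $c$ of $1+\varepsilon$. Lemma 2 gives $c\le2(1+\varepsilon)\gamma(\theta)$.

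Group the timings by $(\hat T,c)$. Represent each group by $(\hat T,R_{\min})$ with cost $c$, where $R_{\min}$ is the least rest in the group. This gives timings $\theta_i$ with $c_i\ge\gamma(\theta_i)$. Every $\theta\in\Theta$ has a representative with
$$\theta\preceq\theta_i,\qquad c_i\le2(1+\varepsilon)\gamma(\theta). \tag{7}$$
At most $1+\lceil\log_2\Lambda\rceil$ representatives share a cost.

On reading $I_l$, put $\mu_l=\min_{i\in I_l}c_i$ and $\mathcal A_l=\{i\in I_l:\varepsilon c_i\le\mu_l\}$. Then $1\le\#\mathcal A_l\le N$. As long as $y(\mathcal A_l)<1$, let $y$ grow in an auxiliary time $s$ according to
$$\frac{dy_i}{ds}=\frac{y_i+\varepsilon/N}{c_i},\qquad i\in\mathcal A_l.$$
This is a purchase rule, and its cost grows at rate at most $1+\varepsilon$. No $y_i$ exceeds $1$. So coordinate $i$ grows for a total time of at most $\lambda c_i$, where $\lambda=\ln(1+N/\varepsilon)$.

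Let $t_l$ be the auxiliary time used through step $l$, with $t_0=0$. We show by induction that $t_l\le\lambda\mu_l/(1-\varepsilon)$. Choose $i\in I_l$ with $c_i=\mu_l$. Let $j<l$ be the last step with $i\notin\mathcal A_j$, or let $j=0$ if there is none. If $j\ge1$, then $i\in I_j$, so $\mu_j<\varepsilon\mu_l$. In both cases,
$$t_l\le t_j+\lambda\mu_l\le\frac{\varepsilon\lambda\mu_l}{1-\varepsilon}+\lambda\mu_l=\frac{\lambda\mu_l}{1-\varepsilon}.$$
The rule therefore has ratio $(1+\varepsilon)\lambda/(1-\varepsilon)$. Lemma 4 and (7) give (6). For the last statement, take $\varepsilon=1/\ln\ln\Lambda$. ∎

The factor 2 in (6) comes from rounding $T$. Theorem 5 shows that no other method can remove it.

## V. Limits of Attack Recovery

### A. From Pulse Patterns to Plants

A *pattern* is a nonempty finite set $E\subset\mathbb R_+$. Let $h_\theta(E)\in(0,1]$ be the largest fraction of $E$ that one $\theta$-schedule contains. This number is unchanged by translating $E$. We say that $E$ *fits* $\theta$ if $h_\theta(E)=1$.

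Fix finitely many timings $\theta_i$, $i\in I$, numbers $c_i\ge1$, a finite set $\mathcal E$ of patterns, and an integer $L\ge1$. Write $h_i=h_{\theta_i}$. A *history* is a sequence $\nu=(E_1,\dots,E_l)$ from $\mathcal E$, with $1\le l\le L$, whose patterns all fit a common $\theta_i$. Let $c(\nu)$ be the least $c_i$ among such $i$.

**Lemma 5.** *Let $\rho<\infty$. Suppose that every simple plant that has, for each $i$, a controller with $J_{\theta_i}\le c_i$ also has one controller with $J_{\theta_i}\le\rho c_i$ for all $i$. Then there are vectors $y^\nu\in\mathbb R_+^I$, nondecreasing as $\nu$ is extended, such that every history $\nu=(E_1,\dots,E_l)$ satisfies*
$$\sum_ih_i(E_l)\,y_i^\nu\ge1,\qquad\sum_ic_iy_i^\nu\le\rho\,c(\nu). \tag{8}$$

*Proof.* *Step 1: the attacks.* Choose $\delta\in(0,1)$ smaller than every positive distance within a pattern. Since schedule intervals are open on the right, we can also require that $E+[0,\delta)$ lies in a $\theta_i$-schedule whenever $E$ fits $\theta_i$. Choose $H>1+\max_iR_i+\max\bigcup\mathcal E$. For $\alpha=(l,E)\in[L]\times\mathcal E$, put
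$$P_\alpha=(l-1)H+E+[0,\delta),\qquad h_{i\alpha}=h_i(E).$$
Averaging over the offset in $[0,\delta)$ shows that a $\theta_i$-schedule covers at most a fraction $h_{i\alpha}$ of any translate of $P_\alpha$.

For a history $\nu$, let $u^\nu$ be the indicator of $\bigcup_jP_{(j,E_j)}$. By the choice of $H$, this is an admissible attack for every $\theta_i$ that all patterns of $\nu$ fit.

*Step 2: the plant.* Fix $\eta>0$, and let $\varphi_\alpha(s)=1_{P_\alpha}(LH-s)/|P_\alpha|$. The functions $e^{-js}$, $j\ge1$, span a dense subspace of $L^1(\mathbb R_+)$. Indeed, the substitution $z=e^{-s}$ reduces this to the density of polynomials in $L^1(0,1)$.

Hence there are a matrix $A_0=-\operatorname{diag}(1,\dots,r)$ and row vectors $g_\alpha$ such that $\psi_\alpha(s)=g_\alpha e^{A_0s}\mathbf 1$ satisfies $\|\psi_\alpha-\varphi_\alpha\|_1\le\eta$. Here $\mathbf 1$ is the all-ones vector. Extend signals by zero to negative times. Choose $\tau>0$ so that $\|\psi_\alpha-\psi_\alpha(\cdot-\tau)\|_1\le\eta$ for all $\alpha$.

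The plant has secure inputs $(u_i)_{i\in I}$ in the unit box, state $x=(\xi_0,(\xi_i)_{i\in I})$, and dynamics
$$\dot\xi_0=A_0\xi_0+\mathbf 1\Big(u_v-\sum_iu_i\Big),\qquad\dot\xi_i=A_0\xi_i+\mathbf 1u_i.$$
Take $\mathcal U_v=[-1,1]$ and $D=\{0\}$, and define the polytope $K$ by
$$\|x\|_K=\max\Big\{\tfrac12\|x\|_\infty,\ \ \frac1\eta\max_\alpha|g_\alpha\xi_0|,\ \ \sum_ic_i\max_\alpha\frac{|g_\alpha\xi_i|}{h_{i\alpha}+\eta}\Big\}. \tag{9}$$
This plant is simple.

Against $\theta_i$, use $u_i(t)=u_v(t-\tau)$ and set the other inputs to zero. At all times we then have $\|x\|_\infty\le2$, $|g_\alpha\xi_0|\le\eta$ and $|g_\alpha\xi_i|\le h_{i\alpha}+\eta$. The last bound uses Step 1. The remaining blocks of the state vanish, so $J_{\theta_i}\le c_i$.

*Step 3: the vectors.* Let $\pi$ be the controller supplied by the hypothesis, and put $C=\rho\max_ic_i$. For $\nu=(E_1,\dots,E_l)$, put $\alpha(\nu)=(l,E_l)$. Let $p_i^\nu$ be the average of $u_i$ over $P_{\alpha(\nu)}$ when $\pi$ faces $u^\nu$. Along this response $|u_i|\le C$, so $|p_i^\nu|\le C$.

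Let $\nu'$ be a prefix of $\nu$, possibly $\nu$ itself, and let $\alpha=\alpha(\nu')$. By causality, the responses to $u^\nu$ and $u^{\nu'}$ agree on $P_\alpha$. Under the attack $u^\nu$ we therefore have
$$|g_\alpha\xi_i(LH)-p_i^{\nu'}|\le C\eta,\qquad \Big|g_\alpha\xi_0(LH)-1+\sum_ip_i^{\nu'}\Big|\le(1+C\,\#I)\,\eta.$$
Also $\|x(LH)\|_K\le\rho c(\nu)$. Let $\eta\to0$ along a sequence on which the finitely many numbers $p_i^\nu$ converge. By (9), the limits satisfy
$$\sum_ip_i^\nu=1,\qquad\sum_ic_i\max_{\nu'\text{ prefix of }\nu}\frac{|p_i^{\nu'}|}{h_{i\alpha(\nu')}}\le\rho c(\nu).$$
Define $y_i^\nu$ to be the maximum in the last sum. Then (8) follows. ∎

If all $\theta_i$ lie in $\Theta$, the hypothesis of Lemma 5 holds for every $\rho>\rho(\Theta)$. Along a given history we write $y^l$ for the vector after $l$ patterns, and $y^0=0$.

**Remark 1.** Step 3 uses only causality, $|u_v|\le1$, and $u_v=1$ on the pulses. Suppose that the controller also commands $u_v$ between attacks, as in [1]. The attacker can set $u_v=1$ on the pulses and copy the command during the rest of its schedule. The controllers of Step 2 command zero. Hence all lower bounds below hold in that model too.

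### B. Pattern Construction

Distances within a pattern always refer to distinct points.

**Lemma 6.** *Let $\theta=(T,R)$.*

1. *If all distances in $G$ lie in $[T,R]$, then $h_\theta(G)=1/\#G$.*
2. *If $E$ is a disjoint union of translates of $G$, then $h_\theta(E)\le h_\theta(G)$.*
3. *Let $0<T'\le T$ and $R'\ge\max\{R,2T'\}$. If no distance in $E$ lies in $[T',R']$, then $E$ fits $\theta$.*

*Proof.* Two points of a schedule are at distance less than $T$ or greater than $R$, which gives 1). Translation invariance gives 2). In 3), the relation $|s-t|<T'$ is an equivalence on $E$. Its classes have diameter less than $T$ and are more than $R$ apart. Cover each class by a half-open interval slightly longer than its diameter. ∎

We also need an averaging inequality. Suppose that all costs in Lemma 5 equal 1 and that each timing is assigned a *scale* in $[k]$. Generate a random history together with sets $[k]=S_1\supset\dots\supset S_{L+1}$. Suppose that, given all choices through step $l$, each element of $S_l$ is absent from $S_{l+1}$ with a fixed probability $\beta_l$. Let $m_l$ be the mass of $y^l$ on the scales in $S_l$. Then
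$$\sum_{l=1}^L\beta_l\,\mathbb E\,m_l\le\rho. \tag{10}$$
Indeed, the $l$-th term is the expected mass of $y^l$ on $S_l\setminus S_{l+1}$. These sets are disjoint, $y^l\le y^L$, and $y^L$ has mass at most $\rho$.

### C. One Unknown Parameter

**Theorem 3.** *For every $\kappa>0$, the set $\{(T,\kappa T):T>0\}$ has price $1+\kappa$.*

*Proof.* The upper bound is in Theorem 1. Let $\rho$ exceed the price. Take integers $k\ge1$ and $Q\ge\max\{3,\kappa,1/\kappa\}$. For $i\in[k]$ and nonempty $S\subset[k]$, put $c_i=1$ and
$$\theta_i=(Q^{4i},\kappa Q^{4i}),\qquad G_i=Q^{4i-1}\{0,\dots,Q^2-1\},\qquad E(S)=\sum_{j\notin S}G_j.$$
The empty sum is $\{0\}$. The diameters of the $G_j$ with $j<i$ sum to less than $2Q^{4i-3}\le\frac12Q^{4i-1}$. So points of $E(S)$ have unique representations.

If $i\in S$, every distance in $E(S)$ is below $2Q^{4i-3}$ or above $\frac12Q^{4i+3}$. By Lemma 6, $E(S)$ fits $\theta_i$.

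Now let $i\notin S$. If $p$ intervals of a $\theta_i$-schedule meet $G_i$, they cover at most $pQ$ of its points. The gaps between them contain at least $(p-1)\lfloor\kappa Q\rfloor$ of its points. With Lemma 6, this gives
$$h_i(E(S))\le h_i(G_i)\le\bar h:=\frac Q{Q+\lfloor\kappa Q\rfloor}+\frac1Q.$$

Use the history $E(S_1),\dots,E(S_k)$, deleting one uniformly random scale at each step. By (8), $m_l\ge1-\bar h\rho$. By (10),
$$(1-\bar h\rho)\big(1+\tfrac12+\dots+\tfrac1k\big)\le\rho.$$
Letting $k\to\infty$ gives $\rho\ge1/\bar h$. Letting $Q\to\infty$ gives $\rho\ge1+\kappa$. ∎

**Theorem 4.** *For all $T_0,R_0>0$, both $\{(T,R_0):T>0\}$ and $\{(T_0,R):R>0\}$ have price $e$.*

*Proof.* The upper bound is in Theorem 1. Let $\rho$ exceed the price, and take integers $m,q\ge2$. For $i,l\in[m]$, use
$$\theta_i=(q^i,q^m),\qquad E_l=q^{l-1}\{0,\dots,q-1\}$$
in the first case, and
$$\theta_i=(1,(2q)^{m-i}),\qquad E_l=2(2q)^{m-l}\{0,\dots,q-1\}$$
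in the second. Rescale timings and patterns together so that the fixed parameter has its prescribed value. In both cases $E_l$ fits $\theta_i$ for $i\ge l$, and Lemma 6 gives $h_i(E_l)=1/q$ for $i<l$.

Take $b>1$ and $c_i=b^i$. Along $(E_1,\dots,E_m)$, (8) gives
$$C_l:=\sum_ib^iy_i^l\le\rho b^l,\qquad\sum_{i\ge l}y_i^l\ge1-\rho b^m/q.$$
Sum the second inequality over $l$. Then use $s\le b^s/(e\ln b)$ and summation by parts:
$$\begin{aligned}m(1-\rho b^m/q)&\le\sum_{l\le i}(i-l+1)(y_i^l-y_i^{l-1})\\&\le\frac b{e\ln b}\sum_lb^{-l}(C_l-C_{l-1})\le\frac{\rho\,(b+m(b-1))}{e\ln b}.\end{aligned}$$
Let $q\to\infty$, then $m\to\infty$, and then $b\downarrow1$. This gives $\rho\ge e$. ∎

### D. Two Unknown Parameters

Eliminating scales at random forces a cost of about $\ln\ln\Lambda$. To double it, the attacker also narrows the possible timings within each surviving scale. Most earlier purchases then cover at most half of the next pattern, even when their scale survives.

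**Theorem 5.** *There is an absolute constant $C_0$ with the following property. For every sufficiently large $\Lambda$ there are a simple plant and a finite set $\Theta\subset[1,\Lambda]^2$, on which $R/T$ is constant, such that:*

1. *for each $\theta\in\Theta$, some controller is safe against $\theta$;*
2. *every controller has $J_\theta(\pi)\ge2\ln\ln\Lambda-C_0\ln\ln\ln\Lambda$ for some $\theta\in\Theta$.*

*Proof.* *Step 1: parameters.* Let $k$ be large, $q=\lceil\ln k\rceil$ and $N=q^2$. Put $n_1=k$ and $n_{l+1}=n_l-\lfloor n_l/q\rfloor$. Let $L$ be the last index with $n_L\ge q$, so that $1\le n_{L+1}<q$. For $l\le L$, put
$$\beta_l=1-n_{l+1}/n_l\in\big[\tfrac1{2q},\tfrac1q\big],\qquad\Sigma=\sum_{l=1}^L\beta_l.$$
The inequalities $\beta\le-\ln(1-\beta)\le\beta/(1-\beta)$ give
$$(1-1/q)\ln(k/q)\le\Sigma\le q,\qquad L\le2q^2. \tag{11}$$
Let $M=N^{L-1}$ and $Q=32MN$. Let $\Theta$ consist of the timings
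$$\theta_{ij}=(jQ^{2i-1},\,jQ^{2i}),\qquad i\in[k],\ j\in[M].$$
The timing $\theta_{ij}$ has scale $i$ and cost 1.

*Step 2: patterns.* For nonempty $S\subset[k]$ and $X=\{a,\dots,b\}\subset[M]$, let $E(S,X)=G_1+\dots+G_k$, where
$$G_i=\begin{cases}\{0,(a-\frac12)Q^{2i-1}\}+\{0,(b+\frac12)Q^{2i}\},&i\in S,\\ MQ^{2i-1}\{0,\dots,N-1\},&i\notin S.\end{cases}$$
For $i\in S$, call the two summands *short* and *long*. Distances in $G_i$ lie between $\frac12Q^{2i-1}$ and $2MQ^{2i}$. The diameters of $G_1,\dots,G_{i-1}$ sum to at most
$$4MQ^{2i-2}\le\tfrac18Q^{2i-1}.$$
Hence points of $E(S,X)$ have unique representations. We claim that
$$h_{\theta_{ij}}(E(S,X))\ \begin{cases}=1,&i\in S,\ j\in X,\\ \le1/2,&i\in S,\ j\notin X,\\ \le1/N,&i\notin S.\end{cases} \tag{12}$$

Write $\theta_{ij}=(T,R)$. If $i\notin S$, all distances in $G_i$ lie in $[T,R]$. If $i\in S$ and $j<a$, the distance in the short summand lies in $[T,R]$. If $i\in S$ and $j>b$, the distance in the long summand does. Parts 1) and 2) of Lemma 6 give the last two lines of (12).

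For the first line, let $i\in S$ and $a\le j\le b$, and take two distinct points of $E(S,X)$.

- If they differ at a scale above $i$, their distance is at least $\frac38Q^{2i+1}>R$.
- If they agree above $i$ and differ in the long summand of $G_i$, their distance is at least $(b+\frac12)Q^{2i}-aQ^{2i-1}>bQ^{2i}\ge R$.
- Otherwise their distance is at most $(a-\frac12+\frac18)Q^{2i-1}<T$.

Since $R\ge2T$, part 3) of Lemma 6 applies. This proves (12).

*Step 3: the random history.* Start with $S_1=[k]$ and $X_1=[M]$. For $l\le L$, let $S_{l+1}$ be a uniformly random subset of $S_l$ of size $n_{l+1}$. For $l<L$, split $X_l$ into $N$ equal consecutive blocks, and independently choose one uniformly as $X_{l+1}$. The patterns $E(S_l,X_l)$, $l\le L$, form a history, because they all fit every timing indexed by $S_L\times X_L$.

Suppose that $\rho$ satisfies the hypothesis of Lemma 5. Let $z_l$ be the total mass of $y^l-y^{l-1}$, so that $\sum_lz_l\le\rho$. By (8) and (12),
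$$1\le\tfrac12m_l+\tfrac12y^l([k]\times X_l)+\rho/N.$$
For $l\ge2$, the vector $y^{l-1}$ is fixed before $X_l$ is drawn. For $l=1$ it is zero. Hence
$$\mathbb E\,y^l([k]\times X_l)\le\mathbb E\,z_l+\rho/N,$$
and so $\mathbb E\,m_l\ge2-\mathbb E\,z_l-3\rho/N$. Now (10) and (11) give
$$\rho\ge2\Sigma-\frac\rho q-\frac{3\rho\Sigma}{q^2}\ge2\Sigma-\frac{4\rho}q.$$
Therefore
$$\rho\ge2\,\frac{q-1}{q+4}\ln\frac kq=2\ln k-O(\ln\ln k). \tag{13}$$
For any $\rho$ below this bound, the hypothesis of Lemma 5 fails. So some simple plant satisfies 1), while each of its controllers has $J_\theta>\rho$ for some $\theta\in\Theta$.

*Step 4: the range.* All timings lie in $[1,Q^{2k+1}]^2$, and (11) gives $\ln Q\le\ln32+4q^2\ln q$. Choose $k=\lfloor\ln\Lambda/(\ln\ln\Lambda)^3\rfloor$. Then $(2k+1)\ln Q=o(\ln\Lambda)$, so $\Theta\subset[1,\Lambda]^2$ for large $\Lambda$. With this $k$, (13) gives 2). ∎

Theorems 2 and 5 together determine the price.

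**Corollary 1.** *As $\Lambda\to\infty$,*
$$\rho([1,\Lambda]^2)=2\ln\ln\Lambda+O(\ln\ln\ln\Lambda).$$

## VI. Case Study

A scalar plant shows how much a permanent-attack condition can lose. Take $\dot x=u_s+u_v$ with $D=\{0\}$ and
$$|u_v|\le1,\qquad|u_s|\le\frac T{T+R},\qquad|x|\le T+R+\tau.$$
Consider the controller
$$u_s(t)=-\frac1{T+R}\int_{t-\tau-T-R}^{t-\tau}u_v(s)\,ds.$$
A window of length $T+R$ contains at most $T$ time units of attack, so the input bound holds. The state is the convolution of $u_v$ with a kernel that takes values in $[0,1]$ and is supported in $[0,T+R+\tau]$. So the state bound holds too, and $\gamma(T,R)\le1$.

In contrast, [1, Assumption 4] requires the secure input to cancel any attack at each point of a boundary layer where the barrier has nonzero derivative. Such points exist for every barrier, so $\mathcal U_s$ must be dilated by $1+R/T$. The constant attack $u_v\equiv1$ likewise gives $\gamma(\infty)\ge1+R/T$. The last bound of Lemma 2 is thus attained.

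For timings in $[1,10^6]^2$, this loss reaches $10^6+1$. On the same range, (6) with $\varepsilon=0.05$ and $N=1302$ gives a single controller whose loss is below 24, for every plant of Section II.

## VII. Conclusion

For linear plants with symmetric convex constraints and additive attacks, the price of unknown timing is $1+\kappa$ when only the ratio $\kappa=T_{na}/\overline T$ is known. It is $e$ when one of the two numbers is known, and asymptotically $2\ln\ln\Lambda$ when both are only known to lie in $[1,\Lambda]$. Thus the permanent-attack condition of [1] can be improved greatly on a bounded range of timings. The loss cannot be reduced to a constant independent of that range.

The upper bounds take near-optimal controllers for known timings as given, and we do not address their computation. The lower-bound plants may need large dimension and small delay. The price in a fixed dimension, and the price under noisy measurements, remain open.
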